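# Near-optimal split and pool protocols for learned bioactivity predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

In a split and pool experiment, the chemist chooses a mixture of amino acids for each position, and the beads then carry random peptides. Concentrated mixtures waste beads on duplicates, while diverse ones waste them on inactive compounds. Giguère et al. (2013b) left open how a learned predictor should be used to settle this trade-off.

We give an algorithm that comes within a factor $1-\varepsilon$ of the largest possible expected number of distinct hits, for any number of beads and however rare the hits are. It applies to string kernel predictors with a fixed alphabet, a fixed $k$-mer length and bounded $k$-mer weights, under hit models such as the logistic one. The time is polynomial when the smallest usable proportion is fixed, and quasi-polynomial for arbitrary proportions. Without the bound on the weights, approximation beyond a constant factor is NP-hard. We also show that balancing average activity against variance or entropy can lose an exponential factor, however the balance is tuned.

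## 1 Introduction

Combinatorial chemistry can produce millions of peptides in one experiment, but these peptides cannot be specified individually. To benefit from machine learning at this scale, one has to turn a predictor of bioactivity into a synthesis protocol.

Giguère et al. (2013b) studied this task for the Generic String (GS) kernel. They represented the predictor by a De Bruijn graph, ranked peptides by path length, and built a protocol from the residue frequencies of the $K$ best peptides. They also computed the mean and the variance of the activity under any given protocol. Their conclusion leaves open how activity should be weighed against diversity.

The design of random libraries has since become an active subject (Wittmann, 2026). Existing methods optimize library averages (Parker et al., 2011), trade average fitness against entropy (Zhu et al., 2024), fit a generative model (Weinstein et al., 2022), or use policy gradients (Sussex et al., 2026). The closest work is that of Yang et al. (2019), who maximize the expected number of distinct improved variants over equimolar libraries. This objective needs no diversity parameter, and we adopt it. Their algorithm accepts arbitrary hit probabilities, but it tabulates all sequences and guarantees only a local maximum. We know of no earlier guarantee relative to the best protocol that avoids exponential time.

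Approximation schemes do exist for optimizing expected utilities of independent sums (Li and Deshpande, 2011; Li and Yuan, 2013; De, 2018). For utilities of threshold type, their error is additive. Here such an error would be a fixed fraction of the number of beads, which can be exponentially larger than the optimum. Moreover, overlapping $k$-mers are dependent, and the value of drawing a peptide depends on how often the protocol repeats it.

We propose an approximation scheme with relative error. Its basis is that the hits of a protocol are governed by one exponentially tilted distribution, and that a number of its moments independent of the peptide length suffices to compare protocols. We then derive an explicit formula for the trade-off, show that three existing design rules can be exponentially bad, and prove that our assumption on the weights cannot be dropped.

## 2 Approach

### 2.1 The predictor

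Let $\mathcal A$ be the alphabet and $l\ge2$ the peptide length. The GS kernel compares substrings of length at most $k$ (Giguère et al., 2013a). Giguère et al. (2013b) showed that every predictor $\sum_q\beta_q\,GS(x,x_q)$ is the length of the path that spells $x$ in a layered De Bruijn graph. In other words, it has the form

$$h(x)=\sum_{i=1}^{l-k+1}W_i(x_i\cdots x_{i+k-1}).\tag{1}$$

Our algorithm takes the tables $W_i$ as input. To cover multi-target predictors, we let them take values in $\mathbb R^r$, with one coordinate per target. We write $|\cdot|$ for the Euclidean norm and assume $|W_i|\le B$.

A peptide $x$ is a hit with probability $g(h(x))$. We call the link $g:\mathbb R^r\to(0,\infty)$ *regular* if $\ln g$ is concave, $1$-Lipschitz, and computable to any precision in polynomial time.

The main example is the logistic link $g(u)=1/(1+e^{\theta-u})$. It is the probability that $u$ plus a standard logistic error exceeds $\theta$, so $B$ bounds the effect of one $k$-mer in units of that error. After rescaling $h$, products of increasing and decreasing logistic functions are also regular. They describe peptides that must bind some targets and avoid others.

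### 2.2 The yield of a protocol

A *protocol* $P=(P_1,\dots,P_l)$ consists of one distribution on $\mathcal A$, or *mixture*, per position. Each of $N$ beads independently carries $x$ with probability $P(x)=\prod_iP_i(x_i)$. The *yield* is the expected number of distinct hits:

$$Y(P)=\sum_{x\in\mathcal A^l}g(h(x))\,\bigl[1-(1-P(x))^N\bigr].\tag{2}$$

The integer $N$ is given in binary and may be exponential in $l$.

### 2.3 The protocol design problem

For each position, the input lists a *menu* of available mixtures. Let $\delta$ be the smallest nonzero proportion in the menus. For instance, $\delta=1/20$ for equimolar mixtures of natural amino acids, and $\delta=1/100$ for whole percentages.

**Theorem 1.** *Fix $|\mathcal A|$, $k$, $r$ and $B$. For any regular link, any $N$ and any $\varepsilon\in(0,1/2)$, a deterministic algorithm finds a protocol $P$ from the menus such that*

$$Y(P)\ge(1-\varepsilon)\max_{P'}Y(P'),$$

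*where the maximum is over all protocols from the menus. Its running time is*

$$\mathrm{poly}(\text{input size})\cdot l^{\,(\varepsilon^{-1}\ln(e/\delta))^{O(1)}}.$$

*When all mixtures are allowed, the same guarantee is achieved in time $\mathrm{poly}(\text{input size})\cdot\exp\bigl((\varepsilon^{-1}\ln l)^{O(1)}\bigr)$.*

The proof draws on several known ideas. Exponential tilting is classical in large deviations (Bahadur and Ranga Rao, 1960). The functions $V$ and $D$ below are analogues of the structure constants of Dolgopyat and Sarig (2023). Summarizing independent sums by moments or local Fourier expansions is due to Daskalakis and Papadimitriou (2015) and Diakonikolas et al. (2016), and state trimming to Ibarra and Kim (1975). The central new step is Lemma 5, which compares two protocols with relative error. It assumes nothing about the rarity of hits, the size of the variance, or the arithmetic structure of the weights.

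## 3 Methods

Throughout, $C\ge1$ denotes a constant that depends only on $|\mathcal A|,k,r,B$ and may change at each occurrence. We set

$$d=r+1,\qquad L=\lceil 2kB+\ln(1/\delta)\rceil+1 .$$

### 3.1 Tilting the library

Fix a protocol $P$ and let $\Omega=\{x:P(x)>0\}$. For $x\in\Omega$, put

$$S(x)=\bigl(h(x),\ln P(x)\bigr)\in\mathbb R^d,$$

so that $|S|\le lL$. Define $F(v)=1-(1-e^v)^N$ for $v\le0$ and $F(v)=1$ for $v>0$. For $v<0$,

$$(\ln F)'(v)=N\Big/\sum_{j=0}^{N-1}(1-e^v)^{-j},$$

which is nonincreasing and lies in $[0,1]$. Hence $G(u,v)=g(u)F(v)$ is log-concave, and the supergradients of $\ln G$ lie in

$$\mathcal Z=\{(\lambda,c):|\lambda|\le1,\ 0\le c\le1\}.$$

For $z=(\lambda,c)\in\mathcal Z$, define

$$Z=\sum_{x\in\Omega}e^{z\cdot S(x)},\qquad Q(x)=\frac{e^{z\cdot S(x)}}Z,\qquad H(y)=G(y)e^{-z\cdot y}.$$

We write $\mathbb E$ for expectation under $Q$, and $\mu=\mathbb ES$. The function $\ln H$ is concave and $4$-Lipschitz, and

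$$Y(P)=Z\cdot\mathbb EH(S).\tag{3}$$

The map that sends $z$ to the set of supergradients of $\ln G$ at $\mu$ has a closed graph and nonempty convex values in $\mathcal Z$. By Kakutani's theorem it has a fixed point, which we call a *saddle point* of $P$. At a saddle point, $H$ attains its maximum at $\mu$.

### 3.2 Local estimates on the De Bruijn graph

Let $z\in\mathcal Z$ be arbitrary. Let $\nu_i$ be the distribution proportional to $P_i^c$ on the support of $P_i$, and let $\nu=\prod_i\nu_i$. Let $a_i$ be the first letter that maximizes $P_i$. It also maximizes $\nu_i$. Define

$$\xi_i(x)=S(a_1\cdots a_{i-1}x_i\cdots x_l)-S(a_1\cdots a_ix_{i+1}\cdots x_l).$$

Then $\xi_i$ depends only on $x_i,\dots,x_{i+k-1}$, we have $|\xi_i|\le L$, and

$$S(x)=S(a)+\sum_{i=1}^l\xi_i(x).\tag{4}$$

Windows are truncated at the ends of the peptide. For $t\in\mathbb R^d$, put

$$V(t)=\sum_i\mathbb E_\nu(t\cdot\xi_i)^2,\qquad D(t)=\sum_i\mathbb E_\nu\bigl[1-\cos(t\cdot\xi_i)\bigr].$$

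Finally, let $\mathbb E^w$ denote expectation under $Q^w\propto Qe^{w\cdot S}$.

**Lemma 1.** *Let $|w|\le2/L$ and $t\in\mathbb R^d$.*

*(a) Under $Q^w$, the variance of $t\cdot S$ is at most $CV(t)$, and its third central moment has modulus at most $CL|t|V(t)$.*

*(b) $|\mathbb E^we^{\mathrm it\cdot S}|\le e^{-D(t)/C}$.*

*Proof.* By (4), $Q^w\propto\nu\exp(\sum_iU_i)$, where $U_i$ depends on $x_i,\dots,x_{i+k-1}$ and $|U_i|\le B+2$. At most $3k$ of these terms meet an interval of $2k$ positions. This gives the following property.

$(*)$ Given all other letters, the law of at most $2k$ consecutive letters is pointwise within a factor $C$ of their law under $\nu$.

(a) The measure $Q^w$ is a Markov chain with memory $k-1$. By $(*)$, given any past, the next $k$ letters agree with $a$ with probability at least $1/C$. Two copies with different pasts therefore couple at a geometric rate. So the $\varphi$-mixing coefficient across a gap $j$ is at most $Ce^{-j/C}$.

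Put $X_i=t\cdot(\xi_i-\mathbb E^w\xi_i)$. Then $|X_i|\le2L|t|$, and $\sum_i\|X_i\|_2^2\le CV(t)$ by $(*)$. Ibragimov's (1962) inequality $|\mathrm{Cov}(X,X')|\le2\varphi^{1/2}\|X\|_2\|X'\|_2$ gives, for $i\le j\le m$,

$$|\mathbb E^wX_iX_m|\le Ce^{-(m-i)/C}\|X_i\|_2\|X_m\|_2,$$

$$|\mathbb E^wX_iX_jX_m|\le CL|t|\,e^{-(m-i)/C}\|X_i\|_2\|X_m\|_2 .$$

For the second bound, split the product at the larger of its two gaps. When windows overlap, use Cauchy–Schwarz. Summing these bounds proves (a).

(b) Choose a residue class modulo $3k$ whose indices $i$ contribute at least $D(t)/(3k)$ to $D(t)$. Condition on all letters outside the corresponding intervals $[i-k+1,i+k-1]$. No window meets two of these intervals. They are therefore independent, and $S$ is a constant plus one term per interval.

Consider the interval around $i$ and a word $s$ on positions $i,\dots,i+k-1$. Compare the filling $a_{i-k+1}\cdots a_{i-1}s$ with the same filling in which position $i$ is changed to $a_i$. Their values of $S$ differ by $\xi_i(s)$, and each has probability at least $\nu(s)/C$ by $(*)$. Since $2-|1+e^{\mathrm iy}|\ge(1-\cos y)/2$, the characteristic function of this interval has modulus at most

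$$1-\nu(s)\bigl[1-\cos(t\cdot\xi_i(s))\bigr]/C .$$

Take the best of the at most $|\mathcal A|^k$ words $s$, multiply over the intervals, and average over the conditioning. ∎

The second derivative of a logarithmic moment generating function is a tilted variance. Part (a) thus gives

$$\mathbb Ee^{w\cdot(S-\mu)}\le e^{CV(w)}\qquad(|w|\le2/L).\tag{5}$$

Define a positive definite quadratic form, its volume factor and its dual norm by

$$\Gamma(t)=V(t)+L^2|t|^2,\qquad\Delta=\sqrt{\det\Gamma},\qquad\|y\|=\max_{\Gamma(w)\le1}w\cdot y .$$

Tile $\mathbb R^d$ with closed cubes of side $1/(dL)$, called *cells*. One of them, $\kappa_0$, is centred at the origin. In each cell $\kappa$, choose a minimizer $t_\kappa$ of $D$, with $t_{\kappa_0}=0$.

**Lemma 2.** *For every cell $\kappa$, every $t\in\kappa$ and every $|w|\le2/L$,*

$$\Gamma(t-t_\kappa)\le16D(t)+1\qquad\text{and}\qquad\int_\kappa|\mathbb E^we^{\mathrm it\cdot S}|\,dt\le C/\Delta .$$

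*Proof.* We have $|t-t_\kappa|\le1/L$, so $y=(t-t_\kappa)\cdot\xi_i$ satisfies $|y|\le1$. Hence

$$y^2\le4(1-\cos y)\le8[1-\cos(t\cdot\xi_i)]+8[1-\cos(t_\kappa\cdot\xi_i)].$$

Averaging and summing gives $V(t-t_\kappa)\le16D(t)$, and the first claim follows. The second follows from Lemma 1(b) and a Gaussian integral. ∎

### 3.3 The density of the tilted library

Let $\mathcal N$ be an independent standard normal vector, and let $\rho_\sigma$ be the density of $S+\sigma\mathcal N$ under $Q$. Write $\phi(t)=\mathbb Ee^{\mathrm it\cdot(S-\mu)}$.

**Lemma 3.** *(a) For $0<\sigma\le1$ and all $y$,*

$$\rho_\sigma(y)\le C(L/\sigma)^d\,\Delta^{-1}e^{-\|y-\mu\|}.$$

*(b) There is a constant $R$ such that $\rho_{RL}(y)\ge1/(C\Delta)$ whenever $\|y-\mu\|\le1$.*

*Proof.* (a) Let $\Gamma(w)\le1$, so that $|w|\le1/L$. Let $\rho^w_\sigma$ be the corresponding density under $Q^w$. Fourier inversion and Lemma 2 give

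$$\sup\rho^w_\sigma\le\frac C\Delta\sum_\kappa\max_{t\in\kappa}e^{-\sigma^2|t|^2/2}\le\frac{C(L/\sigma)^d}\Delta .$$

Completing the square shows that

$$e^{w\cdot(y-\mu)}\rho_\sigma(y)=e^{\sigma^2|w|^2/2}\;\mathbb Ee^{w\cdot(S-\mu)}\;\rho_\sigma^w(y-\sigma^2w).$$

Apply (5) and maximize over $w$.

(b) Let $\Sigma(t)=\mathrm{Var}(t\cdot S)$. Lemma 1(a) gives $\Sigma\le CV$, and expanding Lemma 1(b) at the origin gives $\Sigma\ge V/C$.

We first claim that, for each fixed $A$,

$$\phi(t)-e^{-\Sigma(t)/2}\to0\quad\text{as }L|t|\to0\text{ with }V(t)\le A,\tag{6}$$

uniformly over all instances, protocols and tilts. Otherwise, take a sequence of counterexamples along which $\Sigma(t)$ converges. For each real $\tau$, Lemma 1(a) eventually gives

$$\ln\mathbb Ee^{\tau t\cdot(S-\mu)}=\tau^2\Sigma(t)/2+O(|\tau|^3L|t|A).$$

The moment generating functions thus converge to that of a possibly degenerate normal law. This implies convergence in distribution (Curtiss, 1942), a contradiction.

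For $R\ge1$, put $\Gamma_R(t)=V(t)+R^2L^2|t|^2$ and $\Delta_R=\sqrt{\det\Gamma_R}\le R^d\Delta$. We bound

$$I_R=\int\bigl|\phi(t)-e^{-\Sigma(t)/2}\bigr|\,e^{-R^2L^2|t|^2/2}\,dt$$

in three parts, with constants independent of $R$ and $A$.

- On $\{\Gamma_R\le A\}$ we have $L|t|\le\sqrt A/R$. By (6), this region contributes $o(1)/\Delta_R$ as $R\to\infty$.
- The weighted Gaussian term is at most $e^{-\Gamma_R/C}$ everywhere. The same holds for the weighted $\phi$ term on $\kappa_0$, where $D\ge V/4$. On $\{\Gamma_R>A\}$, these contribute at most $Ce^{-A/C}/\Delta_R$.
- By Lemma 2, the $\phi$ term on the other cells contributes at most $Ce^{-R^2/C}/\Delta\le CR^de^{-R^2/C}/\Delta_R$.

Letting $R$ and then $A$ grow shows that $\Delta_RI_R\to0$ uniformly.

By Fourier inversion, $\rho_{RL}$ is within $I_R$ of the normal density with mean $\mu$ and covariance $\Sigma+R^2L^2\,\mathrm{Id}$. This covariance is within a factor $C$ of $\Gamma_R\ge\Gamma$. So the normal density is at least $1/(C\Delta_R)$ when $\|y-\mu\|\le1$. A large enough constant $R$ proves (b). ∎

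**Lemma 4.** *Let $z$ be a saddle point of $P$, and put $J=\Delta^{-1}\int_{\|y-\mu\|\le1}H(y)\,dy$. Then*

$$J\le e^{CL^2}\,\mathbb EH(S)\qquad\text{and}\qquad\Delta^{-1}\int H(y)e^{-\|y-\mu\|/2}\,dy\le CJ .$$

*Proof.* By Lemma 3(b) and the Lipschitz bound on $\ln H$,

$$J\le C\,\mathbb EH(S+RL\mathcal N)\le C\,\mathbb Ee^{4RL|\mathcal N|}\;\mathbb EH(S)\le e^{CL^2}\,\mathbb EH(S).$$

Since $H$ is log-concave and maximal at $\mu$, it is nonincreasing along rays from $\mu$. Its integral over $\|y-\mu\|\le n$ is therefore at most $n^d\Delta J$ for $n\ge1$. Summing over the shells $n-1\le\|y-\mu\|\le n$ gives the second bound. ∎

### 3.4 Comparing protocols through their signatures

Fix $\sigma\in(0,1]$ and a large enough constant $C_0$. Set

$$\Lambda=\lceil C_0(L/\sigma)^2\rceil,\qquad p=4\Lambda^4+2,\qquad\zeta=e^{-\Lambda}(2dl\Lambda^2)^{-p}.$$

Let $\mathcal K$ be the set of cells that meet the ball $|t|\le\Lambda$. It has at most $C\Lambda^{2d}$ elements.

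A *frame* consists of a tilt $z\in\mathcal Z$ and a point $t_\kappa\in\kappa$ for each $\kappa\in\mathcal K$, with $t_{\kappa_0}=0$. The *own frame* of a protocol consists of a saddle point and the corresponding minimizers of $D$. The *signature* of a protocol in a frame is the list of numbers

$$\ln Z,\qquad b_\alpha=\sum_i\mathbb E_\nu\Bigl(\frac{\xi_i}L\Bigr)^\alpha,\qquad m_{\kappa,\alpha}=\mathbb E\Bigl[e^{\mathrm it_\kappa\cdot S}\Bigl(\frac S{lL}\Bigr)^\alpha\Bigr],$$

where $\kappa\in\mathcal K$ and $\alpha$ ranges over multi-indices of degree at most $p$. The length of this list does not depend on $l$ or $N$.

**Lemma 5.** *Suppose that, in the own frame of $P$, the signatures of $P$ and $P'$ differ by at most $\zeta$ in each entry. Then $Y(P')\ge(1-C\sigma)Y(P)$.*

*Proof.* Primes denote the objects attached to $P'$ at the same tilt $z$. We centre both characteristic functions at $\mu$, so that $\phi'(t)=\mathbb E'e^{\mathrm it\cdot(S'-\mu)}$.

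*Step 1: $\phi'$ has no additional peaks.* The entries $b_\alpha$ of degree two give $|V'(t)-V(t)|\le d\zeta L^2|t|^2$. Hence $\Gamma'\ge\Gamma/2$ and $\Delta'\ge\Delta/C$.

Next, truncate Euler's product for $1-\cos y$ to the polynomial

$$f(y)=\frac{y^2}2\prod_{n=1}^{\Lambda^4}\Bigl(1-\frac{y^2}{4\pi^2n^2}\Bigr)^2,$$

which has degree $p$. For $|y|\le\Lambda^2$, the omitted factors have product in $[1/2,1]$, so

$$f(y)/2\le1-\cos y\le f(y).$$

The absolute values of the coefficients of $f$ sum to at most $\cosh1-1<1$.

If $t$ lies in a cell of $\mathcal K$, then $L|t|\le\Lambda^2$. Thus $\sum_i\mathbb E_\nu f(t\cdot\xi_i)$ is a linear combination of the $b_\alpha$ whose coefficients have total modulus at most $(d\Lambda^2)^p$. It changes by at most $1$ when $P$ is replaced by $P'$. Hence $D'(t)\ge(D(t)-1)/2$. Lemmas 1(b) and 2 now give

$$|\phi(t)|+|\phi'(t)|\le Ce^{-\Gamma(t-t_\kappa)/C}\qquad(t\in\kappa\in\mathcal K).\tag{7}$$

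*Step 2: the peaks agree.* Let $t\in\kappa\in\mathcal K$, and suppose that $u=t-t_\kappa$ satisfies $\Gamma(u)\le\Lambda$. With $X=u\cdot(S-\mu)$, we have

$$\phi(t)=e^{-\mathrm it_\kappa\cdot\mu}\;\mathbb E\bigl[e^{\mathrm it_\kappa\cdot S}e^{\mathrm iX}\bigr],$$

and likewise for $\phi'$. Expand $e^{\mathrm iX}$ to degree $p-1$.

Since $|u|\le1/L$, the power $X^j$ is a polynomial in $S/(lL)$ whose coefficients have total modulus at most $(2dl)^j$. The two expansions therefore differ by at most $e\,\zeta(2dl)^p\le e^{1-\Lambda}$.

Since $p$ is even, (5) bounds the remainder for $P$ by

$$\mathbb EX^p/p!\le2^{-p}\,\mathbb E\cosh2X\le2^{-p}e^{C\Lambda}\le e^{-\Lambda}.$$

The entries $m_{\kappa_0,\alpha}$ show that the corresponding moment for $P'$ is larger by at most $e^{-\Lambda}$. So $|\phi(t)-\phi'(t)|\le Ce^{-\Lambda}$.

*Step 3: the densities agree.* We integrate $|\phi-\phi'|\,e^{-\sigma^2|t|^2/2}$ cell by cell.

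In a cell of $\mathcal K$, the region treated in Step 2 has volume at most $C\Lambda^{d/2}/\Delta$. By (7), the rest of the cell contributes at most $Ce^{-\Lambda/C}/\Delta$.

For the cells outside $\mathcal K$, apply the integral bound of Lemma 2 to each protocol. Together, these cells contribute at most $C(L/\sigma)^de^{-\sigma^2\Lambda^2/4}/\Delta$.

Now $\sigma^2\Lambda\ge1$ and $L/\sigma\le\Lambda$, and powers of $\Lambda$ can be absorbed into the exponential. Fourier inversion gives

$$\sup|\rho_\sigma-\rho'_\sigma|\le Ce^{-\Lambda/C}/\Delta.\tag{8}$$

*Step 4: the error is relative.* The difference $\rho_\sigma-\rho'_\sigma$ is also at most $\rho_\sigma$. Taking the geometric mean of (8) and Lemma 3(a), we obtain

$$\rho_\sigma(y)-\rho'_\sigma(y)\le Ce^{-\Lambda/C}\Delta^{-1}e^{-\|y-\mu\|/2}.$$

By Lemma 4, for $C_0$ large enough,

$$\int H\,(\rho_\sigma-\rho'_\sigma)\le e^{CL^2-\Lambda/C}\,\mathbb EH(S)\le\sigma\,\mathbb EH(S).$$

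Because $\ln H$ is $4$-Lipschitz, $\int H\rho_\sigma$ is within a factor $e^{C\sigma}$ of $\mathbb EH(S)$, and likewise for $P'$. Finally, $Z'\ge e^{-\zeta}Z$ and $\zeta\le\sigma$. The claim follows from (3). ∎

### 3.5 Finding a protocol of near-maximal yield

We now prove Theorem 1. Let $P^\star$ be an optimal protocol. The algorithm guesses its frame and matches its signature by dynamic programming. The pseudo-code is in the supplementary material.

**Guessing the frame.** For any protocol, each signature entry is $ClL$-Lipschitz in $z$ and in each $t_\kappa$. This follows by differentiation, since $|S|\le lL$, each term of $b_\alpha$ averages over at most $k$ positions, and the letters $a_i$ do not depend on the frame.

We enumerate a grid of frames with mesh $\zeta/(ClL)$. It has $l^{\Lambda^{O(1)}}$ points. At one of them, the signature of every protocol is within $\zeta/4$ of its signature in the own frame of $P^\star$.

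**States.** Fix a frame and a prefix $(P_1,\dots,P_j)$. Let $S_j$ collect the terms $W_i$ and $\ln P_i$ of $S$ that involve only $x_1,\dots,x_j$. Define $Z_j$ and $Q_j$ from $S_j$ as in Section 3.1. The *state* of the prefix consists of:

- its last $2k$ mixtures;
- the number $\ln Z_j$;
- the partial sums of $b_\alpha$ over $i\le j-k+1$;
- for each word $s$ of length $\min(j,k-1)$, the numbers

$$m_{\kappa,\alpha}[s]=\mathbb E_{Q_j}\Bigl[\mathbf 1\{x_1\cdots x_j\text{ ends in }s\}\;e^{\mathrm it_\kappa\cdot S_j}\Bigl(\frac{S_j}{lL}\Bigr)^\alpha\Bigr].$$

These numbers are updated along the De Bruijn graph by the binomial theorem. This extends the recurrences that Giguère et al. (2013b) use for the first two moments.

**Lemma 6.** *Suppose that two prefixes of length $j$ have the same last $2k$ mixtures, and that their other state entries differ by at most $\beta$. After any common completion, their signatures differ by at most $C2^p\beta$.*

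*Proof.* The missing terms of $b_\alpha$ depend only on the shared mixtures and the completion.

The difference $S-S_j$ depends only on the word $s$ and the later letters. Let $T_s$ be the sum of $e^{z\cdot(S-S_j)}$ over those letters. Only $k-1$ weights involve $s$, so the $T_s$ are within a factor $C$ of one another. We have

$$\frac Z{Z_j}=\sum_sm_{\kappa_0,0}[s]\,T_s\ge\min_sT_s,$$

$$\frac Z{Z_j}\,m_{\kappa,\alpha}=\sum_s\sum_{\alpha'\le\alpha}\binom\alpha{\alpha'}m_{\kappa,\alpha'}[s]\;T_{s,\kappa,\alpha-\alpha'} .$$

Here $T_{s,\kappa,\gamma}$ is the sum defining $T_s$ with the extra factor $e^{\mathrm it_\kappa\cdot(S-S_j)}((S-S_j)/(lL))^\gamma$. It is the same for both prefixes and has modulus at most $T_s$.

Each of the two displayed sums thus changes by at most $C2^p\beta\min_sT_s$. Taking the logarithm and the ratio, and using $|m_{\kappa,\alpha}|\le1$, proves the lemma. ∎

**Trimming.** Set $\beta=\zeta/(Cl2^p)$ with $C$ large. At each position, extend every retained prefix by every mixture in the menu. Compute the numerical entries to accuracy $\beta$, round them to multiples of $\beta$, and retain one prefix per rounded state.

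There are $\Lambda^{O(1)}$ numerical entries, each of modulus at most $ClL$. With menus of size at most $M$, at most $M^{2k}l^{\Lambda^{O(1)}}$ prefixes are retained. The recurrences need a number of bits polynomial in $l$ and $\Lambda$.

To see that a good protocol survives, start from $P^\star$. For $j=1,\dots,l$, replace the current prefix of length $j$ by its retained representative. By Lemma 6, these $l$ replacements change the signature by at most $\zeta/2$ in total. For the correctly guessed frame, the resulting protocol satisfies the hypothesis of Lemma 5 with $P=P^\star$.

**Selection.** To evaluate a surviving protocol, round each term of $S$ to a lattice of mesh $\sigma/l$. Count the peptides of $\Omega$ by their rounded sum and last $k-1$ letters, using dynamic programming. There are at most $(Cl^2L/\sigma)^d$ possible sums. Since $Y(P)=\sum_{x\in\Omega}G(S(x))$ and $\ln G$ is Lipschitz, this gives $Y(P)$ within a factor $e^{C\sigma}$.

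The survivor with the best estimate has yield at least $(1-C\sigma)Y(P^\star)$. Taking $\sigma=\varepsilon/C$ proves the first part of Theorem 1.

**Arbitrary mixtures.** Let $n=\lceil2|\mathcal A|l/\varepsilon\rceil$, and use the menu of all mixtures whose entries are multiples of $1/n$. It has at most $(n+1)^{|\mathcal A|}$ elements, and $\delta=1/n$.

Given any protocol $P$, round the numbers $(1-|\mathcal A|/n)P_i(a)$ up to multiples of $1/n$ and assign the remaining mass to any letter. The result $P'$ satisfies $P'(x)\ge(1-\varepsilon/2)P(x)$ for every $x$. The function $y\mapsto1-(1-y)^N$ is increasing, concave and zero at $0$, so $Y(P')\ge(1-\varepsilon/2)Y(P)$. Running the algorithm with accuracy $\varepsilon/2$ completes the proof of Theorem 1. ∎

## 4 Results and Discussion

### 4.1 The trade-off between activity and diversity

The same estimates identify what should take the place of the mean and the variance. For one target and the logistic link, define

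$$\Psi(P)=\min_{0\le\lambda,c\le1}\ \sum_{x\in\Omega}\bigl(NP(x)\bigr)^c\,e^{\lambda(h(x)-\theta)} .$$

The sum is convex in $(\lambda,c)$, and each evaluation takes one pass through the De Bruijn graph.

**Theorem 2.** *For every protocol from the menus, every $N$ and every $\theta$,*

$$Y(P)\le\Psi(P)\le e^{CL^2}\,l\;Y(P).$$

*Proof.* The first inequality follows from $g(u)\le e^{\lambda(u-\theta)}$ and $1-(1-y)^N\le(Ny)^c$.

For the second, take a saddle point. It has $\lambda\in[0,1]$ because $g$ is increasing, and

$$H(\mu)\ge H(\theta,-\ln N)\ge\tfrac14N^ce^{-\lambda\theta}.$$

The set $\|y-\mu\|\le1$ contains the Euclidean unit ball around $\mu$, so $J\ge H(\mu)/(C\Delta)$. Since $d=2$, we also have $\Delta\le(l+1)L^2$. Equation (3) and Lemma 4 give

$$Y(P)\ge e^{-CL^2}l^{-1}ZN^ce^{-\lambda\theta}\ge e^{-CL^2}l^{-1}\Psi(P).\qquad∎$$

Let $\mathrm{R}_c(P)$ be the Rényi entropy of order $c$. For fixed $\delta$, the theorem says that

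$$\ln Y(P)=\min_{0\le\lambda,c\le1}\Bigl\{c\ln N+(1-c)\,\mathrm{R}_c(P)+\ln\mathbb E_\nu e^{\lambda(h-\theta)}\Bigr\}+O(\ln l).$$

Diversity therefore enters through a Rényi entropy, and activity through an exponential moment. The minimization fixes their relative weights from the number of beads, the threshold and the protocol.

### 4.2 Comparison with existing design rules

Call a protocol *Pareto optimal* for two quantities if no protocol strictly increases both.

**Theorem 3.** *There is a constant $B$ with the following property. For every $n$, there is an instance with two letters, $k=2$, the logistic link and $l=12n+1$ in which an equimolar protocol has yield at least $2^n/4$, while each of the following has yield $O(1.25^n)$:*

1. *every protocol that is Pareto optimal for the mean and the variance of $h$;*
2. *every protocol that is Pareto optimal for the mean of $h$ and the Shannon entropy;*
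3. *for every $K$, the protocol given by the residue frequencies of the $K$ best peptides.*

*Proof.* Take $\mathcal A=\{0,1\}$, $\theta=0$ and $N=4^n$. Put $\tau=e^{-50}$, $B_1=200/\tau$ and $B_2=4B_1/\tau$. Let $-h$ be the total cost of four segments.

| Segment | Positions | Cost |
|---|---|---|
| I | $n$ disjoint adjacent pairs | $B_1$ per unequal pair |
| II | $3n$ | $5$ per letter 1 |
| III | $3n$ | $B_2$ per letter 1 |
| IV | $4n+1$ | $5$ per unequal adjacent pair |

Call two peptides *twins* if they differ exactly by complementing segment IV. Add tiny generic positive costs to the letters 1 in segments I–III and to the unequal adjacent pairs in IV. Then twins are the only ties. We choose these costs too small to affect the comparisons below, all of which hold with a fixed margin.

The protocol that is uniform on I and equal to $0$ elsewhere gives probability $1/N$ to each of $2^n$ peptides of almost zero cost. Its yield is at least $2^n/4$.

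For the upper bounds we use $g(h)\le e^h$. Suppose first that every position of I has a letter of probability at least $1-\tau$. Then

$$Y\le\sum_x(NP(x))^{1/10}e^{h(x)}\le2\bigl[4^{1/10}(1+e^{-5})^{12}\bigr]^n\le2\cdot1.25^n .$$

Otherwise, some pair of I is unequal with probability at least $\tau$. Freezing it at $00$ raises the mean by at least $200$. This lowers the variance by at most $B_1^2/4$ and the entropy by at most $2\ln2$.

In case 1, suppose that some position $j$ of III has $P_j(1)<0.4$. Raising $P_j(1)$ by $\tau^2/8$ costs $100$ in mean and adds at least $0.3B_1^2$ in variance. Together with the freezing, this contradicts Pareto optimality.

In case 2, suppose that $70$ positions of II have $P_j(1)<0.4$. Making them uniform costs at most $175$ in mean and adds more than $70\cdot0.02>2\ln2$ in entropy. This is again a contradiction.

In both cases, at least $3n-69$ positions of II and III have $P_j(1)\ge0.4$. Hence

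$$Y\le N\,\mathbb E_Pe^h\le4^n(0.6+0.4e^{-5})^{3n-69}=O(1).$$

In case 3, $K=1$ gives $Y\le1$. For $K\ge2$, the list consists of pairs of twins and at most one further peptide. All frequencies in IV therefore lie in $[1/3,2/3]$. Revealing that segment letter by letter gives

$$Y\le N\,\mathbb E_Pe^h\le4^n(2/3+e^{-5}/3)^{4n}\le1.\qquad∎$$

In this example every protocol has yield at most $\sum_xe^{h(x)}=O(2.2^n)$, while $N=4^n$. An additive error of $\varepsilon N$ would thus say nothing about it.

### 4.3 The bound on the weights cannot be dropped

The best single peptide can be found in polynomial time whatever the weights are. Protocol design behaves differently.

**Theorem 4.** *Take two letters, $k=22$ and the logistic link, and allow weights polynomial in $l$. For every constant $\gamma>14/15$, it is NP-hard to find a protocol whose yield is at least $\gamma$ times the maximum. This holds both for arbitrary mixtures and for menus with $\delta\ge1/4$.*

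*Proof.* Austrin et al. (2015) proved that it is NP-hard to approximate the largest acyclic set of arcs of a directed graph within any constant factor above $14/15$. Take such a graph without loops, with vertices $1,\dots,n$, arcs $1,\dots,m$ and optimum $\mathrm{OPT}\ge1$. Parallel arcs are allowed. By adding isolated vertices, we may assume that $n\ge m$ and that $n$ is large.

*A layered graph.* For each vertex $u$ in turn, create one *slot* of $nm$ layers for every arc incident to $u$. Follow these slots by a *signal block* of $n^5$ layers. A path will select one arc $e$ in the slot at its tail, and one arc $f$ in the slot at its head.

Each of the two selections is tracked by five states:

- a waiting state, before the selected slot;
- two parallel states, inside that slot;
- an armed state, from there to the end of the next signal block;
- a finished state, afterwards.

In the tail slot of $e$, both parallel states are freely available in $n(m-e)$ layers, and only one is available in the others. In the head slot of $f$, both are available in $nf$ layers. A path must make both selections. Each layer has at most $25$ nodes.

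Entering the selected tail slot has weight $e$, and entering the selected head slot has weight $-f$. In signal blocks, a node is marked $1$ if the tail selection is armed and $0$ if the head selection is armed. Nodes that would receive both marks are deleted.

The pair $(e,f)$ is then selected by $2^{nm-n(e-f)}$ paths, or by none if the tail of $e$ is the head of $f$. Each such path has weight $e-f$ and exactly $2n^5$ marked nodes.

*The predictor.* Encode each layer by $11$ letters. Five pairs spell the name of a node through their exclusive ors, and the last letter is a *signal letter*. A peptide is *valid* if it spells a path and its signal letters agree with all the marks. Validity is a conjunction of constraints on at most $22$ consecutive letters.

Let $w(x)$ be the total weight of the nodes spelled by $x$, with invalid names counting as zero, so that $|w|\le ml$. Put

$$h(x)=2l+4l\bigl[w(x)-(ml+1)\cdot\#\{\text{violated constraints}\}\bigr].$$

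Take $\theta=0$ and $N=2^{l-n}$. Valid peptides with $e\ge f$ have $h\ge2l$, and all other peptides have $h\le-2l$.

Let $\mathcal C_e$ be the set of valid peptides that select $(e,e)$. Every path has the same number of encodings, so these sets have a common size $A$. There are at most $2m2^{-n}A$ valid peptides with $e>f$. The peptides with $h\le-2l$ contribute at most $2^le^{-2l}$ to the yield. Thus, uniformly in $P$,

$$\frac{Y(P)}A=\sum_ey_e+o(1),\qquad y_e=\mathbb E_{x\in\mathcal C_e}\bigl[1-(1-P(x))^N\bigr].\tag{9}$$

For $x$ uniform in $\mathcal C_e$ and conditioned on its path, the pairs and the unmarked signal letters are independent. Each of their letters is uniform.

*From protocols to acyclic sets.* Let $\alpha_u=\prod_i2P_i(1)$ and $\beta_u=\prod_i2P_i(0)$, with both products over the signal letters of the signal block of $u$. Then $\alpha_u\beta_u\le1$.

We have $NP(x)=2^{-n}\prod_i2P_i(x_i)$. For $e=(u,v)$, apply Cauchy–Schwarz to each pair and to each unmarked signal letter. This gives

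$$y_e\le\mathbb E_{x\in\mathcal C_e}\sqrt{NP(x)}\le2^{-n/2}\sqrt{\alpha_u\beta_v}.$$

So $y_e\le2^{-n/2}$ unless $\alpha_u>\alpha_v$. The arcs with $\alpha_u>\alpha_v$ form an acyclic set. It can be computed from $P$, and by (9) its size is at least $Y(P)/A-o(1)$.

*From acyclic sets to protocols.* Give the vertices ranks $\varrho(u)\in\{1,\dots,n\}$ that decrease along $\mathrm{OPT}$ arcs. On the signal letters of the block of $u$, take $P_i(1)=(1+\varrho(u)n^{-4})/2$. Use uniform mixtures elsewhere. These $n+1$ mixtures form a menu with $\delta\ge1/4$.

Let $e=(u,v)$ with $\varrho(u)>\varrho(v)$, and let $x$ be uniform in $\mathcal C_e$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the sum $\sum_i\ln(2P_i(x_i))$ has mean at least

$$n^5n^{-4}-n^6n^{-6}=n-1.$$

Its variance is at most $4$. By Chebyshev's inequality, $\ln(NP(x))\ge n/10$ with probability $1-o(1)$, so $y_e=1-o(1)$. Hence $Y(P)/A\ge(1-o(1))\,\mathrm{OPT}$.

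A $\gamma$-approximate protocol therefore gives an acyclic set of size at least $(\gamma-o(1))\,\mathrm{OPT}$. ∎

These instances are GS predictors. When both of its bandwidths are zero, the GS kernel has one indicator feature for each position and each word of length at most $k$. So (1) is linear in the features. The telescoping in (4), with $a$ the all-zero peptide, shows that every feature vector is spanned by those of the peptides that are zero outside $k$ consecutive positions. Solving a linear system of polynomial size then writes $h$ as $\sum_q\beta_q\,GS(\cdot,x_q)$.

## 5 Conclusion and Outlook

For predictors with bounded $k$-mer weights and a regular link, a split and pool protocol can be designed to any prescribed relative accuracy, for every number of beads. The trade-off is governed by a Rényi entropy and an exponential moment. Rules based on the mean together with the variance or the Shannon entropy can miss all but an exponentially small fraction of the attainable hits. With polynomially large weights, no polynomial time approximation scheme exists unless P = NP.

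These are worst-case results about the predicted yield, and we report no experiments. The exponent in Theorem 1 is far too large for direct use. The criterion $\Psi$ is inexpensive to evaluate and is the natural candidate for laboratory tests.

For arbitrary proportions we obtained only quasi-polynomial time, and we do not know whether polynomial time is possible. The proof also does not cover Gaussian errors, whose link is not regular, or experiments that combine several separately synthesized libraries.

## 6 Supplementary material

### 6.1 Algorithm for designing the protocol

The parameters, frames and states are those of Sections 3.4 and 3.5.

```
Algorithm 1: Find a protocol of near-maximal yield

candidates ← ∅
for all frames in the grid do
    kept ← {empty prefix}
    for j = 1 → l do
        table ← empty dictionary
        for all prefixes π in kept and mixtures M in menu j do
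            key ← state of (π, M), rounded to multiples of β
            if key is not in table then table[key] ← (π, M)
        kept ← values of table
    candidates ← candidates ∪ kept

for all P in candidates do
    estimate Y(P) by counting peptides according to their rounded value of S

return the candidate with the largest estimate
```
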